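# The Effective Horizon of Incremental Basis Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear value-function approximator can be completed by one ideal basis function, the value function of its Bellman error (V-BEBF). In practice this function comes from a secondary learner that uses only $B$ of the $M$ raw basis functions. We determine how much such a learner can contribute in the worst case over finite Markov chains. We consider on-policy evaluation with discount factor $\gamma$, and all adaptive randomized procedures that reach the transitions only through exact LSTD solves on subspaces of dimension at most $B$. As $M\to\infty$ with $B/M\to p$, the minimax normalized squared error after $n$ solves tends to

$$\gamma^2\left(1-1/\bar H\right)^n,\qquad \bar H=\frac{1-p}{1-\gamma^2}+p .$$

Thus the horizon shrinks only in proportion to the fraction of the basis left out. We also find the exact limiting rate when the secondary learner must use a smaller discount factor. The bounds hold approximately once $M$ is polynomially large, and a simple update on uniformly random subspaces attains the rate. Randomization is necessary: if $M-B\ge 2n+2$, the deterministic minimax error is exactly $\gamma^{2n+2}$, that of value iteration.

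## 1. Introduction

Linear methods for reinforcement learning are only as good as their basis functions, and much work has gone into constructing these automatically. The best understood construction adds Bellman error basis functions (BEBFs; Parr et al., 2007), possibly after a random projection (Fard et al., 2013). Its guarantee resembles that of value iteration, and deteriorates as the discount factor approaches one.

Sun et al. (2011) proposed a way around this. A secondary learner treats the TD-error of the primary learner as a reward, and its value function, the V-BEBF, becomes the next basis function. One exact V-BEBF removes the whole error, but it costs as much as the original problem. Their algorithm, IBP-V, therefore runs the secondary learner on $B$ of the $M$ raw basis functions and repeats. Their analysis of the error covers the two extremes, a BEBF and an exact V-BEBF. It leaves open how much of the advantage survives when $B<M$.

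Existing lower bounds do not answer this question, because they count applications of an operator. This is true of the bounds for value iteration and for contractive fixed-point problems (Goyal and Grand-Clément, 2023; Park and Ryu, 2022). It is also true of the recent bounds for randomized linear solvers (Dereziński et al., 2026; Shamir, 2026; Chen et al., 2026). A secondary learner instead *solves* a system, which may be nearly as large and as badly conditioned as the original. Solves on random subspaces have been analyzed in detail for symmetric positive definite and least-squares problems (Gower and Richtárik, 2015; LeJeune et al., 2022). LSTD, however, is an oblique projection, and it need not decrease the error.

In this paper, we find the best worst-case rate that any use of a secondary LSTD learner can achieve when $M$ is large. The answer is an averaging law. Each dimension that the learner omits contributes the full horizon $1/(1-\gamma^2)$. Each dimension that it includes contributes a horizon set by its own discount factor. The mean of these horizons governs the number of calls.

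Section 2 defines the model and Section 3 states the results. The optimal procedure is given in Section 4 and the hard chains in Section 5. The remaining proofs are in the appendix.

## 2. Background

Consider a finite Markov chain with transition matrix $P$, reward $r$ and discount factor $\gamma\in(0,1)$. Let $D$ be the diagonal matrix of a stationary distribution, and let the columns of $\Psi$ be $M$ raw basis functions. We take their Gram matrix to be known and nonsingular, and choose coordinates in which $\Psi^\top D\Psi=I$. Put

$$Q=\Psi^\top DP\Psi,\qquad b=\Psi^\top Dr ,$$

and assume $b\ne0$. Norms are Euclidean or operator norms, and $\hat x=x/\|x\|$. Stationarity gives $\|Q\|\le1$. The LSTD solution over the raw basis, and the error measure of Sun et al. (2011, Eq. 8), are

$$\theta^*=(I-\gamma Q)^{-1}b,\qquad \eta(\theta)=\frac{\|\theta-\theta^*\|^2}{\|\theta^*\|^2}.$$

The secondary learner has two limits: a dimension $B\le M$ and a discount factor $\beta\in[0,\gamma]$. A *call* specifies a vector $c$, an orthogonal projection $\Pi$ of rank at most $B$, and a number $\beta'\in[0,\beta]$. It returns $w$ and $Qw$, where

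$$w=c+\beta'\,\Pi Qw. \tag{1}$$

A *procedure* knows $\gamma,\Psi,D,r$, makes $n$ adaptive calls, and outputs a vector $\theta$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. Define

$$\mathcal E_n=\inf_{\text{procedures}}\ \sup_{(P,D,\Psi,r)}\ \mathbb E\,\eta(\theta),$$

and let $\mathcal E_n^{\det}$ be the same quantity for deterministic procedures.

This model contains batch IBP-V with exact expectations. If the primary estimate is $\theta$, take $\beta'=\gamma$ and $c=\theta+\Pi(b-\theta)$. Then $w-\theta$ lies in the range of $\Pi$ and $\Pi(b+\gamma Qw-w)=0$. So $w-\theta$ is the LSTD estimate of the V-BEBF on that subspace. By induction $Q$ is known on every basis function constructed so far, and refitting the primary weights needs no call. Methods based on BEBFs use $\Pi=0$.

## 3. The effective horizon of a secondary learner

Write $p=B/M$ and $q=1-p$, and let

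$$H=\frac1{1-\gamma^2},\qquad \alpha=\frac{\gamma-\beta}{1-\gamma\beta},\qquad H_\beta=\frac1{1-\alpha^2}=\frac{(1-\gamma\beta)^2}{1-\beta^2}\,H .$$

As $\beta$ grows from $0$ to $\gamma$, $H_\beta$ falls from $H$ to $1$. The *effective horizon* and the associated rate are

$$\bar H=qH+pH_\beta,\qquad \rho=1-1/\bar H. \tag{2}$$

**Proposition 1** *There is an absolute constant $C$ such that, for $n\ge1$, $\epsilon\in(0,1)$ and $M\ge(2nH/\epsilon)^C$,*

$$(1-\epsilon)\,\nu\,\gamma^2\max(\rho-\epsilon,0)^n\ \le\ \mathcal E_n\ \le\ \gamma^2(\rho+\epsilon)^n,$$

*where $\nu=(1-\alpha^2)/(1-\gamma^2\alpha^2)\in(\frac12,1]$. The upper bound needs only $M\ge(2H/\epsilon)^C$.*

When $\beta=\gamma$ we have $\nu=1$, so the two bounds meet as $M\to\infty$. For smaller $\beta$ they give the same limiting rate, and their prefactors differ by less than a factor of two.

**Proposition 2** *If $M\ge B+2n+2$, then $\mathcal E_n^{\det}=\gamma^{2n+2}$ for every $\beta$. If $\beta=\gamma$ and $n\ge M-B+1$, then $\mathcal E_n^{\det}=0$.*

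A deterministic procedure therefore gains nothing in the worst case until the number of calls is comparable to the number of omitted dimensions.

### 3.1. Comparison with BEBFs and the ideal V-BEBF

Eq. 2 joins the two cases treated by Sun et al. (2011). At $p=0$ or $\beta=0$ it gives $\rho=\gamma^2$, their factor for a BEBF. At $p=1$ and $\beta=\gamma$ it gives $\rho=0$, the ideal basis function.

In between, $\bar H\ge qH$. Shortening the horizon by a factor $k$ thus requires at least a fraction $1-1/k$ of the raw dimensions. The choice $B=O(\sqrt M)$, which gives batch IBP-V its linear storage, has $p\to0$. No choice of subspaces, rewards or primary learner can then improve the limiting worst-case rate $\gamma^2$.

The discount factor of the secondary learner matters much less. Since $1-\gamma\beta\le1-\beta^2$, we have $H_\beta\le(1-\beta^2)H$. Hence $\beta=\min(\gamma,\sqrt p)$ already gives an effective horizon within a factor of two of the best. For $\gamma=0.999$, Eq. 2 gives the following values of $\bar H$.

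| | $p=0$ | $p=0.5$ | $p=0.9$ | $p=0.99$ | $p=1$ |
|---|---|---|---|---|---|
| $\beta=0.999$ | 500.3 | 250.6 | 50.9 | 6.0 | 1.0 |
| $\beta=0.99$ | 500.3 | 251.6 | 52.8 | 8.0 | 3.0 |

The case $p=1$, in which full problems are solved at a smaller discount factor, goes back to $\lambda$-policy iteration (Bertsekas and Ioffe, 1996).

### 3.2. Scope of the bounds

The secondary learner returns a function and its backup. It does not hand over its $B\times B$ matrix, and it has no sampling error. The lower bounds use chains with very large state spaces, which are not required to be reversible. They do not conflict with the good performance of IBP-V on particular families of chains.

The upper bound uses uniformly random subspaces. These are generated by Gaussian mixtures of the orthonormalized raw basis functions, in the manner of Ghavamzadeh et al. (2010). We do not claim that random subsets of the raw basis attain the same rate.

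## 4. Basis projection at the optimal rate

Algorithm 1 splits the one-step correction into its parts inside and outside the chosen subspace. It then recombines their directions with the fixed weights $\sqrt p$ and $\sqrt q$.

**Algorithm 1** Balanced update, for $0<B<M$

1. Set $\theta\leftarrow b$, and repeat steps 2–5 $n$ times.
2. Draw a uniformly random orthogonal projection $\Pi$ of rank $B$.
3. Make the call with $\beta'=\beta$ and $c=\theta+\frac\beta\gamma\Pi(b-\theta)$.
4. Set $d\leftarrow b+\gamma Qw-\theta$, $\ d_1\leftarrow\Pi d$, $\ d_0\leftarrow d-d_1$.
5. If $d_0,d_1\ne0$, set $\theta\leftarrow\theta+\sigma\ell$, where

$$\ell=\sqrt q\,\hat d_0+\sqrt p\,\hat d_1,\qquad \sigma=\frac H{\bar H}\,a,\qquad a=\sqrt q\,\|d_0\|+\sqrt p\,(1-\gamma\beta)\|d_1\| .$$

To see where $\bar H$ comes from, let $e=\theta^*-\theta$. Eq. 1 gives $w-\theta=(\beta/\gamma)d_1$, so

$$e-d=\gamma Q(\theta^*-w)=Q(\gamma e-\beta d_1). \tag{3}$$

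Taking norms and using $\|Q\|\le1$,

$$\|e\|^2/H\le2\langle e,d_0\rangle+2(1-\gamma\beta)\langle e,d_1\rangle-\|d_0\|^2-(1-\beta^2)\|d_1\|^2. \tag{4}$$

Put $t=\langle e,\ell\rangle$ and $\Delta=\sqrt p\,\langle e,\hat d_0\rangle-\sqrt q\,\langle e,\hat d_1\rangle$. Then

$$\langle e,\hat d_0\rangle=\sqrt q\,t+\sqrt p\,\Delta,\qquad\langle e,\hat d_1\rangle=\sqrt p\,t-\sqrt q\,\Delta .$$

The first two terms on the right of Eq. 4 therefore sum to at most $2at+2\|d\||\Delta|$. By Cauchy–Schwarz,

$$a^2\le(\bar H/H)\left(\|d_0\|^2+(1-\beta^2)\|d_1\|^2\right).$$

Multiplying Eq. 4 by $H/\bar H$ and using $\bar H\ge1$ gives $\|e\|^2/\bar H\le2\sigma t-\sigma^2+2H\|d\||\Delta|$. Since $\ell$ is a unit vector, this is

$$\|e-\sigma\ell\|^2\le\rho\|e\|^2+2H\|d\|\,|\Delta|. \tag{5}$$

So far the subspace has been arbitrary. Randomness serves to make $\Delta$ small, whatever $Q$ is.

**Lemma 1** *Let $\|Q\|\le1$ and $\|e\|=1$, and let $O^*$ hide a fixed power of $2H/(pq)$. There is an event $G$ of probability $1-O^*(1/M)$ on which $d_0,d_1\neq0$, and $\mathbb E[\,|\Delta|\,;G]=O^*(M^{-1/4})$.*

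## 5. The hard chains

The first step is to pass from chains to matrices.

**Lemma 2** *For every $M$, $b$ and $\zeta<1$, there are a finite state space and $\Psi,D,r$, with $\Psi^\top D\Psi=I$ and $\Psi^\top Dr=b$, that have the following property. Every $Q$ with $\|Q\|\le\zeta$ equals $\Psi^\top DP\Psi$ for some transition matrix $P$ with stationary distribution $D$.*

The problem with matrix $\zeta Q$ and discount factors $(\gamma,\beta)$ is the problem with matrix $Q$ and discount factors $(\zeta\gamma,\zeta\beta)$. Our lower bounds are continuous in the discount factors, and their hypotheses survive this scaling. Letting $\zeta\to1$, it therefore suffices to prove them for an unknown orthogonal $Q$ and a fixed unit vector $b$.

For Proposition 1 we draw $U$ from the Haar measure on the orthogonal group $O(M)$, and take

$$Q=(U-\alpha I)(I-\alpha U)^{-1}. \tag{6}$$

This is orthogonal because $\|Ux-\alpha x\|=\|x-\alpha Ux\|$ for all $x$.

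After a matrix–vector product, the unseen part of a Haar matrix is again Haar. This is the hidden Haar theorem used by Dereziński et al. (2026). It fails after a solve, because the vector on which $U$ is revealed depends on $U$. The next lemma gives the exact correction, a Jacobian of the kind found in the Kac–Rice formula (Azaïs and Wschebor, 2009).

**Lemma 3** *Let $U$ be Haar on $O(m)$ with $m\ge2$, let $\|K\|\le k<1$, and put $J=\det(I-KU)>0$.*

1. *$\mathbb EJ=1$, and $\mathbb EJ^s\le(1-k^2)^{-s(s-1)/2}$ for all positive integers $s$.*
2. *$\mathbb EJ^{-1}\le1/(1-k)$.*
3. *For $c\ne0$, let $x=c+KUx$, $u=\hat x$ and $v=Uu$. Then $v$ is uniform on the sphere and determines $x$. Given $v$, the law of $U$ is the uniform measure on $\{U:Uu=v\}$, reweighted in proportion to $J$.*

The moment bounds do not depend on the dimension. The accumulated reweighting is therefore too weak to overcome concentration on the sphere.

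## 6. Conclusion

We have determined the limiting minimax rate of basis construction with an exact secondary LSTD learner. In the worst case the V-BEBF does improve on the BEBF. The improvement requires randomization unless the number of calls is comparable to $M-B$, and it shortens the horizon by at most the factor $M/(M-B)$. Two questions remain open. One is whether random subsets of the raw basis can attain the optimal rate. The other is what the rate becomes when the horizon is comparable to $M$.

## Appendix

We use two published facts.

*Concentration* (Meckes, 2019, Ch. 5). Let $m\ge3$, and let $F$ be $L$-Lipschitz on the unit sphere of $\mathbb R^m$, or on $SO(m)$ with the Frobenius metric. Under the uniform measure, $\Pr(|F-\mathbb EF|>t)\le2\exp(-c_0mt^2/L^2)$ for an absolute $c_0>0$. In particular $\operatorname{Var}F=O(L^2/m)$.

*Invariants* (Weyl, 1939). The $O(m)$-invariant tensors in $(\mathbb R^m)^{\otimes j}$ are spanned by the complete pairings of the $j$ indices.

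Note also that $1/(1-\beta)\le1/(1-\gamma)\le2H$.

**Proof of Lemma 1.** We integrate by parts on the orthogonal group, a standard device in random matrix theory (e.g., Pastur and Vasilchuk, 2000). By Eq. 3,

$$d=h+\beta Q\Pi d,\qquad h=(I-\gamma Q)e,\qquad 1/(2H)\le\|h\|\le2 .$$

In particular $\|d\|\le4H$. Put $\bar\Pi=I-\Pi$ and

$$N=(I-\beta Q\Pi)^{-1}\beta Q,\qquad\tau_1=p+\frac{\operatorname{tr}\Pi N}M,\qquad\tau_0=q-\frac{\operatorname{tr}\bar\Pi N}M .$$

The number $M\tau_1$ is the trace of the inverse of $I-\beta\Pi Q\Pi$ on the range of $\Pi$. That operator has positive definite symmetric part, and so does its inverse. Hence $\tau_1>0$.

For a skew matrix $\Omega$, let $\partial_\Omega$ be the derivative at $t=0$ along $\exp(t\Omega)\Pi\exp(-t\Omega)$. It is linear in $\Omega$. For fixed $\Omega$, invariance gives $\mathbb E\,\partial_\Omega F=0$ for every smooth $F$. Differentiating the equation for $d$ gives $\partial_\Omega d=N\omega$, where

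$$\omega=(\Omega\Pi-\Pi\Omega)d=\bar\Pi\Omega d_1-\Pi\Omega d_0 .$$

Hence $\partial_\Omega d_1=(I+\Pi N)\omega$ and $\partial_\Omega d_0=(\bar\Pi N-I)\omega$.

Let $\delta_i$ be the coordinate vectors, and write $x\wedge f=xf^\top-fx^\top$. For any matrix $R$,

$$\sum_i\langle\delta_i,R(\delta_i\wedge f)y\rangle=\langle f,y\rangle\operatorname{tr}R-\langle y,Rf\rangle .$$

Therefore, for every $\Pi$ and $f$,

$$\frac1M\sum_i\partial_{\delta_i\wedge f}(d_1)_i=q\langle f,d_1\rangle-\tau_1\langle f,d_0\rangle+O^*(\|f\|/M), \tag{7}$$

$$\frac1M\sum_i\partial_{\delta_i\wedge f}(d_0)_i=p\langle f,d_0\rangle-\tau_0\langle f,d_1\rangle+O^*(\|f\|/M). \tag{8}$$

Put $f_j=\langle e,d_j\rangle$ and

$$Z_1=qf_1-\tau_1f_0,\qquad Z_2=pf_0-\tau_0f_1,\qquad Z_3=\tau_0\|d_1\|^2-\tau_1\|d_0\|^2 .$$

Taking $f=e$ shows that $Z_1$ and $Z_2$ have mean $O^*(1/M)$. Next consider $M^{-1}\sum_{i,j}\partial_{\delta_i\wedge\delta_j}[(d_1)_i(d_0)_j]$, which has mean zero. By the product rule it equals Eq. 7 at $f=d_0$ minus Eq. 8 at $f=d_1$. Since $d_0\perp d_1$, this is $Z_3+O^*(1/M)$. So $Z_3$ also has mean $O^*(1/M)$.

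Write $\Pi=W\Pi_0W^\top$ with $\Pi_0$ fixed and $W$ uniform on $SO(M)$. By the resolvent identity, each $Z_j$ is $O^*(1)$-Lipschitz in $W$. Concentration gives $\mathbb E|Z_j|=O^*(M^{-1/2})$.

Let $A_0=\sqrt p\,f_0\|d_1\|$ and $A_1=\sqrt q\,f_1\|d_0\|$. Then

$$A_0^2-A_1^2=f_0\|d_1\|^2Z_2-f_1\|d_0\|^2Z_1+f_0f_1Z_3,\qquad qf_0f_1=f_0Z_1+\tau_1f_0^2\ge f_0Z_1 .$$

All real numbers satisfy $(A_0-A_1)^2\le|A_0^2-A_1^2|+4\max(-A_0A_1,0)$. Hence $\mathbb E(A_0-A_1)^2=O^*(M^{-1/2})$.

Finally, let $h'=(I-\beta Q)^{-1}h$, so that $\|h'\|\ge\|h\|/2$. Let $G$ be the event that $\|\Pi h\|^2\ge p\|h\|^2/2$ and $\|\bar\Pi h'\|^2\ge q\|h'\|^2/2$. By Chebyshev's inequality it fails with probability $O^*(1/M)$. We have

$$\Pi h=d_1-\beta\Pi Qd_1,\qquad\bar\Pi h'=d_0+\bar\Pi(I-\beta Q)^{-1}\beta Qd_0 .$$

Thus $\|\Pi h\|\le2\|d_1\|$ and $\|\bar\Pi h'\|\le2H\|d_0\|$. On $G$, both $1/\|d_0\|$ and $1/\|d_1\|$ are therefore $O^*(1)$. The lemma follows from $\Delta=(A_0-A_1)/(\|d_0\|\|d_1\|)$. ■

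**Proof of Lemma 2.** Let $Z$ be standard normal. Choose an odd step function $\kappa$ with finitely many steps such that $\mathbb E\kappa(Z)^2=1$ and $\|\kappa(Z)-Z\|_{L^2}\le(1-\zeta)/(2M)$. For standard normals $Z,Z'$ with correlation $t$, let $F(t)=\mathbb E\kappa(Z)\kappa(Z')$. Then $F$ is continuous and $F(\pm1)=\pm1$. By Cauchy–Schwarz, $|F(t)-t|\le(1-\zeta)/M$.

Given $Q$, choose $R_{ij}$ with $F(R_{ij})=Q_{ij}$. Then $\|R-Q\|\le1-\zeta$, so $\|R\|\le1$. There is therefore a jointly Gaussian pair of standard vectors in $\mathbb R^M$ with cross-covariance $R$. Apply $\kappa$ to every coordinate to obtain a pair of states $(s,s')$.

Both states have the same law $D$, which does not depend on $Q$. Let $P$ be the conditional law of $s'$ given $s$. Let the $i$-th raw basis function be $s\mapsto s_i$, and put $r=\Psi b$. Then $D$ is stationary, $\Psi^\top D\Psi=I$, and $\Psi^\top DP\Psi=\mathbb E\,ss'^\top=Q$. ■

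**Partially known matrices.** Let $T$ map a subspace $X$ isometrically onto a subspace $Y$ and vanish on $X^\perp$. Write $\Pi_X$ for the orthogonal projection onto $X$. Let $\mu_T$ be the law of $U=T+U_0$, where $U_0$ is a uniformly random isometry from $X^\perp$ onto $Y^\perp$, extended by zero on $X$. For $\|K\|<1$ and a vector $c$, define

$$K_T=\Pi_{X^\perp}(I-KT)^{-1}K\,\Pi_{Y^\perp},\qquad c_T=\Pi_{X^\perp}(I-KT)^{-1}c .$$

We need three properties.

(a) $\|K_T\|\le\|K\|$ and $\operatorname{rank}(K_T-K)\le3\dim X$. For the norm, take $y\in Y^\perp$ and $x=K(Tx+y)$. Then $\|x\|^2\le\|K\|^2(\|\Pi_Xx\|^2+\|y\|^2)$, so $\|\Pi_{X^\perp}x\|\le\|K\|\|y\|$. For the rank, each of the three factors other than $K$ differs from $I$ by a matrix of rank at most $\dim X$.

(b) $\det(I-KU)=\det(I-KT)\det(I-K_TU_0)$. This follows by factoring out $I-KT$ and using $\det(I-RS)=\det(I-SR)$.

(c) If $x=c+KUx$, then $x'=\Pi_{X^\perp}x$ satisfies

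$$x=(I-KT)^{-1}(c+KU_0x'),\qquad x'=c_T+K_TU_0x' .$$

Given $T$, the pair $(x,Ux)$ therefore carries the same information as $(x',U_0x')$. It carries none if $c_T=0$.

**Proof of Lemma 3.** For part 1 we use representation theory, as is customary for such moments (cf. Bump and Gamburd, 2006). In terms of exterior powers, $J=\sum_j(-1)^j\operatorname{tr}(\Lambda^jK\,\Lambda^jU)$. Hence

$$\mathbb EJ^s=\sum_{j_1,\dots,j_s}\pm\operatorname{tr}\left[(\Lambda^{j_1}K\otimes\dots\otimes\Lambda^{j_s}K)\,\mathcal P_{j_1\dots j_s}\right],$$

where $\mathcal P_{j_1\dots j_s}$ is the orthogonal projection onto the invariants in $\bigotimes_i\Lambda^{j_i}\mathbb R^m$. Each term is at most $k^{j_1+\dots+j_s}$ times the rank of this projection.

The invariants are spanned by antisymmetrized pairings. A pairing that joins two indices of the same factor gives zero. Any other is determined, up to sign, by the numbers $n_{il}$ of pairs joining factors $i<l$. Thus

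$$\mathbb EJ^s\le\prod_{i<l}\ \sum_{n_{il}\ge0}k^{2n_{il}}=(1-k^2)^{-s(s-1)/2}.$$

For $s=1$ only $j_1=0$ contributes, so $\mathbb EJ=1$. This argument is valid in every dimension.

For the other parts, fix a unit vector $v$. By the contraction principle, $x\mapsto c=x-\|x\|Kv$ is a bijection of $\mathbb R^m$. Away from $0$ its Jacobian is $1-\langle\hat x,Kv\rangle$. Write $x(c,v)$ for its inverse and $u=u(c,v)$ for the direction of $x(c,v)$.

Let $F$ be continuous on $O(m)$, and let $\varphi$ be continuous with compact support in $\mathbb R^m\setminus\{0\}$. Let $dv$ be the uniform probability on the sphere. Changing variables twice,

$$\begin{aligned}\mathbb E[F/J]\int\varphi(c)\,dc&=\int\mathbb E\left[F(U)\,\varphi(x-KUx)\right]dx\\&=\iint\varphi(x-\|x\|Kv)\,\mu_{v\hat x^\top}(F)\,dv\,dx\\&=\int\varphi(c)\int\frac{\mu_{vu^\top}(F)}{1-\langle u,Kv\rangle}\,dv\,dc .\end{aligned}$$

The middle line conditions on $U\hat x$ for a fixed $x$. The last inner integral is continuous in $c\neq0$, so it equals $\mathbb E[F/J]$ for every $c\ne0$. Taking $F=1$ proves part 2. Replacing $F$ by $FJ$ gives

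$$\mathbb EF=\int\frac{\mu_{vu^\top}(FJ)}{\mu_{vu^\top}(J)}\,dv, \tag{9}$$

because $\mu_{vu^\top}(J)=\det(I-Kvu^\top)=1-\langle u,Kv\rangle$ by (b) and part 1. Whenever $Uu(c,v)=v$, the solution of $x=c+KUx$ is $x(c,v)$. So Eq. 9 is the disintegration asserted in part 3. ■

**Proof of Proposition 1, upper bound.** Since $\theta^*-b=\gamma Q\theta^*$, we have $\eta(b)\le\gamma^2$. Let $\epsilon_0=\epsilon/(4H)$, and note that $|\partial\rho/\partial p|\le H$.

If $p<\epsilon_0$, iterate $\theta\leftarrow b+\gamma Q\theta$. Each call multiplies $\eta$ by at most $\gamma^2\le\rho+\epsilon$. If $q<\epsilon_0$, decrease $B$ until $q\in[\epsilon_0,2\epsilon_0]$, which raises $\rho$ by at most $\epsilon/2$.

We may thus assume $p,q\ge\epsilon_0$ and run Algorithm 1. On the event $G$ use Eq. 5, and off it use $\sigma=O^*(\|e\|)$. By Lemma 1 and homogeneity in $e$, each call multiplies the expected error by at most $\rho+O^*(M^{-1/4})$. The last term is at most $\epsilon/2$ when $M\ge(2H/\epsilon)^C$. ■

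**Proof of Proposition 1, lower bound.** Assume $\rho>\epsilon$, since otherwise there is nothing to prove. Draw $Q$ from Eq. 6. By conditioning on the seed, it suffices to bound the average error of a deterministic procedure. Write $\approx$ for equality up to an additive error $(2H)^{O(1)}M^{-1/4}$. For large $C$, every such error below is at most $\epsilon/10$.

*Step 1: change of variables.* Put $x=(I-\alpha U)^{-1}w$. Then $w=x-\alpha Ux$ and $Qw=Ux-\alpha x$, so the answer to a call is equivalent to $(x,Ux)$. After renaming $c$, Eq. 1 becomes

$$x=c+KUx,\qquad K=(I+\alpha\beta'\Pi)^{-1}(\alpha I+\beta'\Pi).$$

The matrix $K$ is symmetric. Since $(\alpha+\beta)/(1+\alpha\beta)=\gamma$, its eigenvalues lie in $[\alpha,\gamma]$. At least $qM$ of them equal $\alpha$.

Let $g=(\alpha+\gamma)/(1+\alpha\gamma)$ and $y^*=(I-gU)^{-1}b$. We have $I-\gamma Q=(1+\alpha\gamma)(I-gU)(I-\alpha U)^{-1}$. Direct calculation then gives

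$$(1+\alpha\gamma)\theta^*=b+\Big(1-\frac\alpha g\Big)(y^*-b),\qquad1-g^2=\frac{(1-\alpha^2)(1-\gamma^2)}{(1+\alpha\gamma)^2}\ge\frac1{4H^2}. \tag{10}$$

With $k_j=\operatorname{tr}(K^j)/M$, we claim that

$$\frac{(1-gk_1)^2}{1-k_2}\ge(1-g^2)\bar H. \tag{11}$$

For every real $\omega$, the left side is at least $2\omega(1-gk_1)-\omega^2(1-k_2)$. At $\omega=1/(1+\alpha\gamma)$ this equals $\omega^2$ times the mean, over the eigenvalues $\lambda$ of $K$, of

$$1+2\alpha\gamma-2(\alpha+\gamma)\lambda+\lambda^2 .$$

On $[\alpha,\gamma]$ this quadratic decreases from $1-\alpha^2$ to $1-\gamma^2$. Its mean is therefore at least $q(1-\alpha^2)+p(1-\gamma^2)=(1-\alpha^2)(1-\gamma^2)\bar H$. This proves Eq. 11.

*Step 2: the posterior.* Let $T$ be the restriction of $U$ to the span of the vectors $x$ returned so far. Ignore calls with $c_T=0$. After $t$ other calls, with matrices $K_1,\dots,K_t$, we claim that the conditional law $\pi$ of $U$ satisfies

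$$\frac{d\pi}{d\mu_T}\ \propto\ \prod_{i\le t}\det(I-K_iU).$$

To see this, identify $X^\perp$ with $Y^\perp$ by a fixed isometry and apply Lemma 3 to the equation for $x'$ in (c). The next answer is equivalent to a pair $u=\hat x'$, $v=Uu$, and it extends $T$ to $T'=T+vu^\top$. Under $\mu_T$, the vector $v$ is uniform on the unit sphere of $Y^\perp$. By (b), the law given $v$ is $\mu_{T'}$ reweighted by $\det(I-KU)$. Bayes' rule completes the induction.

By (b), each factor may be replaced by $J_i=\det(I-(K_i)_TU_0)$, and by (a), $\|(K_i)_T\|\le\gamma$. Lemma 3, with the inequalities of Hölder and Jensen, gives

$$\mu_T\Big(\prod_iJ_i^2\Big)\le H^{t(2t-1)},\qquad\mu_T\Big(\prod_iJ_i\Big)\ge\exp\sum_i\mu_T(\log J_i)\ge\prod_i\frac1{\mu_T(J_i^{-1})}\ge(2H)^{-t}.$$

The density $d\pi/d\mu_T$ thus has second moment at most $(2H)^{3n^2}$. By Cauchy–Schwarz, every event $E$ satisfies

$$\pi(E)\le(2H)^{3n^2/2}\mu_T(E)^{1/2}. \tag{12}$$

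*Step 3: typical answers.* Let $f$ be a vector and $K,K'$ matrices, all determined before the answer, with $\|f\|\le1$ and $\|K\|,\|K'\|<1$. Consider the relations

$$\langle f,v\rangle\approx0,\qquad\|\Pi_Xv\|\approx0,\qquad\langle K_Tv,K'_Tv\rangle\approx\operatorname{tr}(K^\top K')/M. \tag{13}$$

The left sides are $2$-Lipschitz in $v$. Under $\mu_T$ their means differ from the right sides by $O(\sqrt{n/M})$, using (a) for the third. By concentration and Eq. 12, each relation fails under $\pi$ with probability at most $2(2H)^{3n^2/2}\exp(-c_1\sqrt M)$, for an absolute $c_1>0$.

We use $O(n)$ such relations in total. For large $C$ they all hold with probability at least $1-\epsilon/2$. We work on that event.

*Step 4: progress in one call.* Define

$$y=(I-gT)^{-1}b,\qquad z=\Pi_{X^\perp}y,\qquad\Theta=(gI)_T,$$

and let $y',z'$ be the corresponding vectors for $T'$. Initially $\|z\|=1$. With $\xi=\langle u,y'\rangle$, we have $y'=y+g\xi(I-gT)^{-1}v$, and so $\Pi_{X^\perp}y'=z+\xi\Theta v$. It follows that

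$$\xi=\frac{\langle u,z\rangle}{1-\langle u,\Theta v\rangle},\qquad\|z'\|^2=\|z+\xi\Theta v\|^2-\xi^2. \tag{14}$$

The denominator is at least $1-g\ge1/(8H^2)$.

By (c), $u=s\,\hat c_T+K_Tv$ for some $0<s\le2$. Apply Eq. 13 to the images of $\hat c_T$ and $\hat z$ under $K_T^\top$ and $\Theta^\top$, and to the matrices $K$ and $gI$. This gives

$$s^2\approx1-k_2,\qquad\langle u,\hat z\rangle\approx s\langle\hat c_T,\hat z\rangle,\qquad\langle u,\Theta v\rangle\approx gk_1,\qquad\langle\hat z,\Theta v\rangle\approx0,\qquad\|\Theta v\|^2\approx g^2 .$$

Substituting in Eq. 14 and using Eq. 11,

$$\frac{\|z'\|^2}{\|z\|^2}\approx1-\frac{(1-g^2)(1-k_2)}{(1-gk_1)^2}\,\langle\hat c_T,\hat z\rangle^2\ \ge\ \rho .$$

So $z$ stays nonzero, and after $n$ calls $\|z\|^2\ge(\rho-\epsilon)^n$.

*Step 5: the remaining error.* Once the output $\theta$ is fixed, reveal $y^*$. This is one more solve, with $K=gI$ and $c=b$, so that $c_T=z$. By Lemma 3 its vector $v$ is uniform under $\mu_T$, and Eq. 13 applies. With $\xi=\|\Pi_{X^\perp}y^*\|$, property (c) gives

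$$y^*=y+g\xi\tilde v,\qquad\tilde v=(I-gT)^{-1}v,\qquad\xi=\|z+\xi\Theta v\| .$$

Hence $\xi\le\|z\|/(1-g)$ and $(1-g^2)\xi^2/\|z\|^2\approx1$. Also $\|\tilde v-v\|\le\|\Pi_Xv\|/(1-g)\approx0$.

By Eq. 10,

$$(1+\alpha\gamma)(\theta^*-\theta)=f+(g-\alpha)\xi\tilde v,$$

where $f$ is determined by the first $n$ answers. By Eq. 13, the component of $\tilde v$ orthogonal to $f$ has norm $\approx1$. Therefore

$$(1+\alpha\gamma)^2\|\theta^*-\theta\|^2\ge(1-\epsilon/4)\,\chi\|z\|^2,\qquad\chi=\frac{(g-\alpha)^2}{1-g^2}=\gamma^2(1-\alpha^2)H .$$

The same calculation at $T=0$ gives $(1+\alpha\gamma)\theta^*=b+(g-\alpha)\xi_0v_0$, with $v_0$ uniform and $(1-g^2)\xi_0^2\approx1$. Thus $(1+\alpha\gamma)^2\|\theta^*\|^2\approx1+\chi$.

Since $\chi/(1+\chi)=\nu\gamma^2$, we have $\eta\ge(1-\epsilon/2)\nu\gamma^2(\rho-\epsilon)^n$ with probability at least $1-\epsilon/2$. Taking expectations completes the proof. ■

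**Proof of Proposition 2.** Iterating $\theta\leftarrow b+\gamma Q\theta$ from $b$ gives $\eta\le\gamma^{2n+2}$. For the converse we use a resisting oracle (Nemirovsky and Yudin, 1983). It maintains a partial isometry $T$, initially zero, together with $y=(I-\gamma T)^{-1}b$ and $z=\Pi_{X^\perp}y$. Note that $y\in b+Y$.

Given a call, put $K=\beta'\Pi$ and $w=(I-KT)^{-1}c$. If $c_T=0$, return $(w,Tw)$. Otherwise let $u=\hat c_T$, and choose a unit vector $v$ orthogonal to $X$, $Y$, $b$, $c$ and the range of $\Pi$. These span at most $B+2n<M$ dimensions, and their span contains $u$, $y$ and $z$. Put $T'=T+vu^\top$ and return $(w,T'w)$. Since $Kv=0$, this is the correct answer for every orthogonal extension of $T'$.

With $\xi=\langle u,z\rangle$, the new vectors are $y'=y+\gamma\xi v$ and $z'=z-\xi u+\gamma\xi v$. Hence

$$\|y'\|^2=\|y\|^2+\gamma^2\xi^2,\qquad\|z'\|^2=\|z\|^2-\xi^2/H\ge\gamma^2\|z\|^2 .$$

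So $\|y\|^2+\gamma^2H\|z\|^2$ keeps its initial value $H$, and after $n$ calls $\|z\|^2\ge\gamma^{2n}$.

When the procedure outputs $\theta$, choose a unit vector $v$ orthogonal to $X$, $Y$ and $b$, with $\langle\theta,v\rangle\le0$. This is possible because $M>2n+1$. Put $\xi=\sqrt H\|z\|$ and $u=z/\xi+\gamma v$, a unit vector in $X^\perp$. Let $Q$ be any orthogonal extension of $T+vu^\top$.

Substitution shows that $\theta^*=y+\gamma\xi v$. Thus $\|\theta^*\|^2=H$ and $\langle\theta^*-\theta,v\rangle\ge\gamma\xi$. It follows that $\eta\ge\gamma^2\|z\|^2\ge\gamma^{2n+2}$.

The last assertion is the classical Schur complement method. Fix $\Pi$ of rank $B$ and take $\beta'=\gamma$. Then $\theta^*$ is the solution of Eq. 1 for $c=\Pi b+(I-\Pi)\theta^*$. By linearity it lies in the span of the solutions for $\Pi b$ and for a basis of $\ker\Pi$. After these $M-B+1$ calls, $Q$ is known on that span, so $\theta^*$ can be computed exactly. ■
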